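# CONFIDENCE BANDS IN NONPARAMETRIC TRANSFORMATION MODELS WITH UNKNOWN SIZE BIAS AND THREE KNOWN MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for a regression curve from size biased data are usually built from a known weight function. We show that in the model $T(Y)=\theta(X)+\varepsilon$, with link, index and error law all unknown, this function can be replaced by the first three population moments of $Y$. The response is restricted to a compact interval, on which the weight is any measurable function bounded away from zero and infinity. The index is nonconstant and has at least as many derivatives as there are covariates. The link and the error log-density have many derivatives, subject to known bounds and nondegeneracy conditions. We estimate the population law, uniformly over the model, at a rate that approaches $n^{-1/2}$ as the smoothness of link and error grows. The regression function is estimated at the minimax rate in supremum norm. Undersmoothed bands have asymptotically exact coverage, again uniformly, and their width is governed by the Cramér–Rao variance for known weight, link and error law. No two continuous summaries of the population can replace the three moments.

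*Key words and phrases:* Confidence bands, size biased data, transformation model, unknown weight function.

## 1. Introduction

A confidence band tells us which features of an estimated regression curve deserve to be believed. When units enter the sample with a probability that depends on the response, the band must also account for the sampling. If $f$ is the population density of $(X,Y)$ and $w$ is the weight function, the observations $(X_i,Y_i)$, $i\le n$, are independent with density

$$f^w(x,y)=\frac{w(y)f(x,y)}{\boldsymbol E[w(Y)]}.\tag{1.1}$$

For known $w$, Cristóbal and Alcalá (2000) and Wu (2000) estimate $m(x)=\boldsymbol E[Y\mid X=x]$ by local polynomials in which each observation is compensated by $1/w(Y_i)$. Cristóbal, Ojeda and Alcalá (2004) obtain bands of the Bickel and Rosenblatt (1973) type for length bias, $w(y)=y$. In some of their motivating examples, however, such as the sighting of animal groups from the air, exact proportionality to size is only an idealization. A misspecified weight generally produces an error that does not vanish, while the band shrinks to a curve.

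Much less is available when $w$ is unknown. Chen (2001) treats parametric regression models. Chen, Lin, Yao and Zhou (2014) estimate the direction of a linear index in a transformation model with log-concave errors, which leaves $m$ undetermined. The closest work is Zhang *et al.* (2016). They give conditions under which a model with additive noise, that is, with a known link, is largely identifiable, and for unknown links they study the causal direction. Their theory concerns identifiability rather than rates or confidence sets. Instrumental methods such as that of d'Haultfœuille (2010) need the distribution of the instrument in the whole population. Known population moments are used by Nevo (2003), but to fit a parametric selection model. Moreover, identification does not guarantee the usual rates: Song (2026) finds a minimax error of order $n^{-1/3}$ for the slopes of an identified parametric selection model.

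We take $X\in[0,1]^d$ and $Y\in J=[y_0,y_1]\subset(0,\infty)$, and suppose that

$$f(x,y)=a(x)\,T'(y)\,e^{q(x,y)},\qquad q(x,y)=\ell(T(y)-\theta(x)).\tag{1.2}$$

This is the law of the units with size in $J$ when $T(Y)=\theta(X)+\varepsilon$, with $\varepsilon$ independent of $X$ and having log-density $\ell$. Expectations $\boldsymbol E$, and hence $m$, refer to this population, while $\boldsymbol E^w$ refers to (1.1). Additive and multiplicative error models, the Box–Cox model, proportional hazards and proportional odds all have this structure (see Horowitz (1996)). All five functions $a,T,\theta,\ell,w$ are unknown. Note that $m=M\circ\theta$, where $M(u)$ is the mean of the law $F_u$ on $J$ with density proportional to $T'(y)e^{\ell(T(y)-u)}$.

We seek an estimator $\hat m_h$ and a half-width $\hat l_n^\alpha$ for which

$$\boldsymbol P\{|\hat m_h(x)-m(x)|\le \hat l_n^\alpha(x)\ \text{for all }x\in[0,1]^d\}\longrightarrow1-\alpha\tag{1.3}$$

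uniformly in the five functions. It turns out that three numbers about the population are enough, and that two are not. We know of no earlier band, or uniform rate, for $m$ in this setting.

Let $\|\cdot\|$ denote the supremum norm. Fix an integer $s\ge d+8$ and known constants $L_0,L\ge1$. We use the following conditions.

A1. $T$ maps $J$ onto $[0,1]$, with $T'\ge1/L$ and $\|T\|_{C^s}\le L$. Also $\|\theta\|\le L_0$ and $\|\theta\|_{C^d}\le L$. On $[-L_0-1,L_0+2]$ we have $\|\ell\|_{C^s}\le L$ and $|\ell''|+|\ell'''|\ge1/L$.

A2. The functions $a$ and $w$ are measurable with values in $[1/L,L]$, and $\max\theta-\min\theta\ge1/L$.

A3. The moments $\mu_j=\boldsymbol E[Y^j]$, $j=1,2,3$, are known.

A4. For an integer $\beta\ge d$ we have $\|\theta\|_{C^\beta}\le L$ and $s>(d+7)(2\beta+d)/d$. Moreover $|M'(\theta(x))|\ge1/L$ for all $x$.

A5. The kernel $K$ is a Lipschitz probability density supported in $[-1,1]^d$, with $K(0)>0$. The bandwidth satisfies $n^{-\eta}\le h\le(\log n/n)^{1/(2\beta+d)}$ for some $\eta<1/d$.

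The range of $T$ in A1 is a normalization. The last requirement in A1 says that the zeros of $\ell''$ are simple. For suitable $L$ it holds for normal, logistic, extreme value, log-gamma and Student errors. Condition A2 allows the weight and the design density to be discontinuous. The bound on $M'$ in A4 keeps the variance of the estimator away from zero, and holds for large $L$ whenever $\ell''<0$. Below, "uniformly" means uniformly over all $(a,T,\theta,\ell,w)$ satisfying the conditions in force, each supplied with its own three moments.

Section 2 estimates the population and the weight function. Section 3 studies the error process and constructs the bands. Section 4 shows that neither the number of moments nor the regression rate can be improved, and compares the bands with those for known weight. All proofs are in the Appendix.

## 2. Estimation from data with unknown size bias

Compensation by $1/w$ is no longer possible, so we compensate for the other factor in (1.1). Multiplying $f^w$ by $e^{-q}$ gives a multiple of $a(x)\cdot w(y)T'(y)$, under which $X$ and $Y$ are independent whatever $w$ may be. Such weighting is known from odds ratio models (Tchetgen Tchetgen *et al.* (2010)). Estimation by minimizing a distance from independence goes back to Manski (1983).

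For a finite signed measure $\nu$, let $|\nu|_*$ be the supremum of $|\nu(I)|$ over all rectangles $I$ with sides parallel to the axes. Let $\Theta$ be the set of triples $\vartheta=(T,\theta,\ell)$ that satisfy A1, and write $q_\vartheta$ for the corresponding function in (1.2).

Using the first $N$ observations, let $\mathbb Q_\vartheta$ be the probability measure with mass proportional to $e^{-q_\vartheta(X_i,Y_i)}$ at $(X_i,Y_i)$. Denote its marginals by $\mathbb Q^X_\vartheta$ and $\mathbb Q^Y_\vartheta$, and put

$$D_N(\vartheta)=|\mathbb Q_\vartheta-\mathbb Q_\vartheta^X\otimes\mathbb Q_\vartheta^Y|_*+\sum_{j=1}^3\left|\iint(y^j-\mu_j)e^{q_\vartheta(x,y)}\,dT(y)\,\mathbb Q^X_\vartheta(dx)\right|.\tag{2.1}$$

Let $\hat\vartheta=(\hat T,\hat\theta,\hat\ell)$ minimize $D_N$ over $\Theta$ to within $1/N$. It can be chosen measurably from a countable dense subset. Write $\hat q=q_{\hat\vartheta}$ and $\hat{\mathbb Q}=\mathbb Q_{\hat\vartheta}$.

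We estimate the population law $F$ and the normalized weight $\nu_w(dy)=w(y)\,dy/\int_Jw$ by the probability measures

$$\hat F(dx,dy)\propto e^{\hat q(x,y)}\,d\hat T(y)\,\hat{\mathbb Q}^X(dx),\qquad \hat\nu_w(dy)\propto\hat{\mathbb Q}^Y(dy)/\hat T'(y).$$

THEOREM 2.1. *Let $\kappa=1-(d+7)/s$. Under* A1–A3,

$$\boldsymbol E^w\big[\,|\hat F-F|_*+|\hat\nu_w-\nu_w|_*\big]\le CN^{-\kappa/2},$$

*where $C$ depends only on $J,d,s,L_0,L$.*

The reason for the number three is as follows. Two populations that can produce the same sampled law differ by a factor $\varrho(y)$. If both have the form (1.2), we show that either $\varrho$ is constant or $\varrho'$ has at most two zeros. In the second case $\varrho-1$ changes sign at most three times. By the classical argument for Chebyshev systems (Karlin and Studden (1966)), it cannot then be orthogonal to all cubic polynomials.

The main work is to make this argument stable, with constants that are uniform in the error law. We cannot do so by first showing that $\hat\vartheta$ is consistent, since $\vartheta$ need not be identified even when $F$ is known (see Section 4).

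The exact form of the argument needs no restriction on the range of the response.

THEOREM 2.2. *Consider two populations of the form $T(Y)=\theta(X)+\varepsilon$, with $\varepsilon$ independent of $X$, on a common open interval of responses. In each, suppose that $T$ is an increasing $C^s$ diffeomorphism onto $\mathbb R$, that $\theta\in C^d$ is nonconstant, that $\ell\in C^s(\mathbb R)$ satisfies $|\ell''|+|\ell'''|>0$, and that the density of $X$ is bounded away from zero and infinity. If the populations have the same finite first three moments of $Y$, and give the same law* (1.1) *under two positive weight functions, then they coincide.*

## 3. The error process and the confidence bands

Let $P_u$ be the $w$-biased version of $F_u$, so that $Y_i$ has law $P_{\theta(X_i)}$ given $X_i$. Put $\psi_u(y)=-\ell'(T(y)-u)$. Under either family, the derivative in $u$ of an expectation is the covariance with $\psi_u$. In particular $M'(u)=\mathbf{Cov}_{F_u}(Y,\psi_u)$. Define

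$$Z_u(y)=\boldsymbol E_{F_u}Y+\frac{\mathbf{Cov}_{F_u}(Y,\psi_u)}{\mathbf{Var}_{P_u}\psi_u}\{\psi_u(y)-\boldsymbol E_{P_u}\psi_u\},\qquad \sigma_u=\frac{|\mathbf{Cov}_{F_u}(Y,\psi_u)|}{(\mathbf{Var}_{P_u}\psi_u)^{1/2}}.\tag{3.1}$$

Given $X_i=x$, the ideal response $Z_{\theta(x)}(Y_i)$ has mean $m(x)$ and standard deviation $\sigma(x)=\sigma_{\theta(x)}$. Furthermore, $\sigma_u^2$ is the Cramér–Rao bound for $M(u)$ in the family $\{P_u\}$, that is, when $w$, $T$ and $\ell$ are known.

Take $N=\lceil n/\log n\rceil$ in Section 2. Define $\hat Z(x,y)$ and $\hat\sigma(x)$ by making three substitutions in (3.1):

- $F_u$ is replaced by the law proportional to $e^{\hat q(x,y)}d\hat T(y)$;
- $P_u$ is replaced by the law proportional to $e^{\hat q(x,y)}\hat{\mathbb Q}^Y(dy)$;
- $\psi_u$ is replaced by $-\hat\ell'(\hat T(y)-\hat\theta(x))$.

Undefined quantities are set to zero. This is a one-step correction in the spirit of Fan and Chen (1999), used as a pseudo-response as in Kennedy (2023).

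Let $W_i(x)$, $N<i\le n$, be the ordinary local polynomial weights of degree $\beta-1$, computed from $X_{N+1},\dots,X_n$ with kernel $K$ and bandwidth $h$. Our estimator and its ideal counterpart are

$$\hat m_h(x)=\sum_{i>N}W_i(x)\hat Z(X_i,Y_i),\qquad m_h^\circ(x)=\sum_{i>N}W_i(x)Z_{\theta(X_i)}(Y_i).$$

THEOREM 3.1. *Under* A1–A5 *there is $c>0$ such that, uniformly,*

$$\sqrt{nh^d}\,\|\hat m_h-m^\circ_h\|+\|\hat\sigma-\sigma\|=O_P(n^{-c}),$$

$$\|\hat m_h-m\|=O_P\Big(h^\beta+\sqrt{\log n/(nh^d)}\Big).$$

The largest bandwidth allowed by A5 gives the rate $(\log n/n)^{\beta/(2\beta+d)}$.

We calibrate the band by Gaussian simulation, following Chernozhukov *et al.* (2014). Put $|W(x)|^2=\sum_iW_i(x)^2$, and let $G_i$ be independent standard normal variables. Let $c_\alpha$ be the $1-\alpha$ quantile, given the covariates, of $\sup_x|\sum_iW_i(x)G_i|/|W(x)|$. Set

$$\hat l_n^\alpha(x)=c_\alpha\,\hat\sigma(x)\,|W(x)|.$$

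THEOREM 3.2. *Suppose that* A1–A5 *hold and $nh^{2\beta+d}\log n\to0$. Then* (1.3) *holds uniformly. Moreover, there is a constant $C$ such that $c_\alpha\le\sqrt{2d\log(1/h)}+C$ with probability tending to one.*

## 4. A brief study of optimality

We first ask whether fewer facts about the population would do. With $x_1$ the first coordinate of $x$, consider

$$f(x,y)\propto e^{x_1y}(y+b)^{k-1}e^{-\lambda y},\qquad w(y)=y^2(y+b)^{1-k}e^{(\lambda-2)y},\tag{4.1}$$

for $(b,k,\lambda)$ near $(0,2,2)$. The central member is a gamma regression, restricted to $J$, under exact length bias. Every member has the form (1.2), with link affine in $\log(y+b)$, and all of them give the same sampled law. (If instead $k=1$, then $f$ does not depend on $b$ although the link does. Thus $F$ need not determine $\vartheta$.)

THEOREM 4.1. *Let $L_0$, and then $L$, be large enough. There is $c>0$ with the following property. For any two real functionals of $f$ that are continuous in the supremum norm, there are two specifications satisfying* A1, A2 *and* A4 *that have the same $f^w$, the same values of both functionals, and $\|m_1-m_2\|\ge c$.*

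*Hence, for every $n$, a band based on the sample and these two values that has coverage at least $1-\alpha$ under both specifications has maximal width at least $c$ with probability at least $1-2\alpha$.*

The functionals may be moments or quantiles of the response or of the covariates. In the other direction, much more information would not improve the rate.

THEOREM 4.2. *Let $L_0$, and then $L$, be large enough. There is $c>0$ such that, for large $n$, every estimator $\tilde m$ satisfies*

$$\sup\boldsymbol P\{\|\tilde m-m\|\ge c(\log n/n)^{\beta/(2\beta+d)}\}\ge1/2,$$

*the supremum being over specifications satisfying* A1, A2 *and* A4. *This holds even if the estimator is given $a,T,\ell,w$ and the whole population law of $Y$.*

Finally we compare widths. Compensation by a known weight leads to the variance function

$$\tau^2(x)=\boldsymbol E[w(Y)\mid X=x]\;\boldsymbol E\big[(Y-m(x))^2/w(Y)\mid X=x\big].$$

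For $d=1$ and $w(y)=y$, the half-width (2.7) of Cristóbal, Ojeda and Alcalá (2004) satisfies

$$l_n^\alpha(x)\sim\tau(x)\left\{\frac{2\log(1/h)\int K^2}{nh\,f_X^w(x)}\right\}^{1/2},$$

where $f^w_X$ is the sampled covariate density.

COROLLARY 4.1. *Under the conditions of Theorem* 3.2, *$\sigma(x)\le\tau(x)$ for all $x$. If also $d=1$, $\beta=2$, $w(y)=y$, $K$ is symmetric and $a$ is continuous, then at each $x\in(0,1)$, with the same kernel and bandwidth,*

$$\hat l_n^\alpha(x)/l_n^\alpha(x)\le\sigma(x)/\tau(x)+o_P(1).$$

Thus the band that does not know the weight is asymptotically no wider than the one that does. The latter, of course, needs neither (1.2) nor the moments.

Some limitations remain. The rates and bands concern the population restricted to $J$, and for unrestricted responses we prove only identification. The required smoothness $s$ is large and has not been optimized. The criterion (2.1) is not convex, and we make no claim about the cost of minimizing it or about small samples.

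## Appendix

Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $J,d,s,L_0,L$ and, from Subsection A.3 onwards, on $\beta,K,\eta,\alpha$. A function is *bounded in $C^k$* if its $C^k$ norm is at most $C$.

### A.1 *Previous results about smooth functions and measures*

PROPOSITION A.1. *Let $g$ be bounded in $C^k$, $k\ge1$, on a closed rectangle $\Omega\subset\mathbb R^p$ of diameter at most $C$.*

(i) *Let $\Omega'\subset\Omega$ be a closed rectangle with sides at least $c$, on which $|g|$ attains its maximum $b$ at $z^*$. The derivatives of order $j\le k$ are $O(b^{1-j/k})$ on $\Omega'$. Also $|g(z)-g(z^*)|\le b/2$ for $z\in\Omega$ with $|z-z^*|\le cb^{1/k}$.*

(ii) *If the sides of $\Omega$ are at least $c$ and $\nu$ has density at least $c$, then $\|g\|^{1+p/k}\le C|g\nu|_*$.*

(iii) *If $k\ge p$, then $|g\nu|_*\le C|\nu|_*$ for every finite signed measure $\nu$ on $\Omega$.*

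PROOF OF PROPOSITION A.1. The Landau–Kolmogorov inequality bounds the derivatives of order $j$ on $\Omega'$ by $C(\rho^{-j}b+\rho^{k-j})$ for $0<\rho\le c$. Taking $\rho=cb^{1/k}$ gives the first claim of (i), and Taylor's formula at $z^*$ gives the second. For (ii), integrate $g$ over a cube of side $c\|g\|^{1/k}$ containing $z^*$. For (iii), apply the fundamental theorem of calculus once in each coordinate. This writes $g$ as a mixture of indicators of orthants, with a mixing measure of total variation at most $C$. □

By (i) and A1, the derivative $\ell'$ of any member of $\Theta$ has oscillation at least $c$ on every unit interval of its domain.

### A.2 *Stability results*

Let the true specification satisfy A1 and A2, and fix a candidate $\tilde\vartheta=(\tilde T,\tilde\theta,\tilde\ell)\in\Theta$. Write $\tilde q=q_{\tilde\vartheta}$, and let $Q=Q_{\tilde\vartheta}$ be the probability measure with density proportional to $e^{-\tilde q}f^w$. Let $D^{(1)}$ and $D^{(2)}$ be the first term and the sum in (2.1), computed for $\tilde\vartheta$ with $Q$ in place of $\mathbb Q_{\tilde\vartheta}$.

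We assume that $D^{(1)}\le\delta\le\delta_0$, where $\delta_0$ is a small enough constant, and put

$$\delta_1=\delta^{s/(s+1)},\qquad\delta_2=\delta_1^{(s-6)/(s+d)}.$$

Since $s(s-6)/\{(s+1)(s+d)\}>\kappa$, each of $\delta_1$, $\delta_2$ and $\delta_2\log(1/\delta_2)$ is $O(\delta^\kappa)$. The value $\delta=0$ is allowed, and then all three are read as zero.

We use $t=T(y)\in[0,1]$ as the response variable. Put $\phi=\ell'$, $\tilde\phi=\tilde\ell'$, $\bar w=w\circ T^{-1}$ and $S=\tilde T\circ T^{-1}$. Then $S$ is bounded in $C^s$ and $S'\ge c$. In these coordinates $F$ has density $ae^q$, and $Q$ has density $c_Qa\bar we^{q-\tilde q}$ for a normalizing constant $c_Q$. Define

$$e^{A(x)}=c_Q\int\bar we^{q-\tilde q}dt,\qquad e^{B(t)}=\int ae^{q-\tilde q}dx,$$

$$R=q-\tilde q-A-B,\qquad r=\log S'-B.$$

The functions $A$ and $R(\cdot,t)$ are bounded in $C^d$, while $B$ and $R(x,\cdot)$ are bounded in $C^s$. Direct substitution gives

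$$Q^X=ae^Adx,\qquad Q^Y=c_Q\bar we^Bdt,\qquad Q=e^R\,Q^X\otimes Q^Y,\tag{A.1}$$

$$e^{\tilde q}\,d\tilde T\,dQ^X=e^{r-R}\,dF.\tag{A.2}$$

Our aim is to show that $r$ is almost constant.

For a rectangle $I\subset[0,1]^d$, apply Proposition A.1(ii) to $t\mapsto\int_I(e^R-1)dQ^X$, with $\nu=Q^Y$ and $k=s$. By (A.1), this function is $O(\delta_1)$. Now fix $t$ and apply the same result to $e^{R(\cdot,t)}-1$, with $\nu=Q^X$ and $k=p=d$. Since $R$ is bounded and $e^R-1=R+O(R^2)$, we obtain

$$\|R\|^2\le C\delta_1,\qquad\sup_t|R(\cdot,t)Q^X|_*\le C\delta_1.\tag{A.3}$$

Thus $R$ itself is only of order $\delta_1^{1/2}$. The next result shows that its leading part is a displacement of the index, and that the rest is much smaller.

PROPOSITION A.2. *For every $x_0\in[0,1]^d$ there are a closed interval $\mathcal U$ of length at least $c$, a point $\bar u\in\mathcal U$, and functions $v,A_0$ bounded in $C^s$ on $\mathcal U$, such that*

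$$|\bar u-\theta(x_0)|^2\le C\delta_1,\qquad v(\bar u)=\tilde\theta(x_0),\qquad|v'|\ge c,$$

*and the function*

$$H(t,u)=\ell(t-u)-\tilde\ell(S(t)-v(u))-B(t)-A_0(u)$$

*has $C^6$ norm at most $C\delta_2$ on $[0,1]\times\mathcal U$.*

PROOF OF PROPOSITION A.2. Put $u_0=\theta(x_0)$ and $v_0=\tilde\theta(x_0)$. The functions $g_1(t)=\phi(t-u_0)$ and $g_2(t)=\tilde\phi(S(t)-v_0)$ have oscillation at least $4c_1$ for some constant $c_1>0$. Choose $t',t''$ with $|g_1(t')-g_1(0)|\ge2c_1$ and $|g_2(t'')-g_2(0)|\ge2c_1$. For one of the pairs $(0,t')$, $(0,t'')$, $(t',t'')$, both functions change by at least $c_1$. Call this pair $(t_0,t_1)$, and define

$$\Lambda(u)=\ell(t_1-u)-\ell(t_0-u),$$

$$\tilde\Lambda(v)=\tilde\ell(S(t_1)-v)-\tilde\ell(S(t_0)-v)+B(t_1)-B(t_0).$$

For a constant $\rho\in(0,1]$, we have $|\Lambda'|\ge c$ within distance $\rho$ of $u_0$, and $|\tilde\Lambda'|\ge c$ within distance $\rho$ of $v_0$. Moreover

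$$\Lambda(\theta(x))-\tilde\Lambda(\tilde\theta(x))=R(x,t_1)-R(x,t_0).\tag{A.4}$$

If the constants $\rho'$ and $\delta_0$ are small, $\chi=\Lambda^{-1}\circ\tilde\Lambda$ is therefore defined on $[v_0-2\rho',v_0+2\rho']$, with values within $\rho/2$ of $u_0$. Both $\chi$ and $v=\chi^{-1}$ are bounded in $C^s$. Choose $A_0$ so that $H(t_0,\cdot)=0$. The definition of $\chi$ then gives $H(t_1,\cdot)=0$ as well.

For $j=1,2$, let $\mathcal X_j$ be the component containing $x_0$ of $\{x:|\tilde\theta(x)-v_0|<j\rho'\}$. Put $\bar\theta=\chi\circ\tilde\theta$ on $\mathcal X_2$. At any point of $\mathcal X_2$ with $|\theta-u_0|\le\rho$, (A.3) and (A.4) give

$$|\theta-\bar\theta|^2\le C\delta_1,\tag{A.5}$$

and hence $|\theta-u_0|<\rho$. By connectedness, (A.5) holds throughout $\mathcal X_2$.

Let $\mathcal U$ be the closure of $\bar\theta(\mathcal X_1)$ and let $\bar u=\bar\theta(x_0)$. If $\mathcal X_1$ is the whole cube, $\mathcal U$ has length at least $c$ by A2 and (A.5). Otherwise $|\tilde\theta-v_0|$ reaches $\rho'$ on the boundary of $\mathcal X_1$, with the same conclusion.

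By Taylor's formula and (A.5), for $x\in\mathcal X_2$ the function $t\mapsto R(x,t)-H(t,\bar\theta(x))$ is within $C\delta_1$ of a linear combination of $1$ and $\phi(t-\bar\theta(x))$. Such a combination is determined by its values at $t_0$ and $t_1$, where $H$ vanishes. Hence

$$H(t,\bar\theta(x))=R(x,t)-(1-\pi)R(x,t_0)-\pi R(x,t_1)+O(\delta_1),$$

$$\pi=\frac{\phi(t-\bar\theta(x))-\phi(t_0-\bar\theta(x))}{\phi(t_1-\bar\theta(x))-\phi(t_0-\bar\theta(x))}.$$

The denominator is $-\Lambda'(\bar\theta(x))$, so $\pi$ is bounded in $C^d$ as a function of $x$. Proposition A.1(iii) and (A.3) now give

$$\Big|\int_IH(t,\bar\theta(x))\,Q^X(dx)\Big|\le C\delta_1\tag{A.6}$$

for every $t$ and every closed cube $I\subset\mathcal X_2$.

Fix $t$. The maximum $b$ of $|H(t,\cdot)|$ on $\mathcal U$ is attained at $\bar\theta(x^*)$ for some $x^*$ in the closure of $\mathcal X_1$. By Proposition A.1(i) and the Lipschitz bounds on $\tilde\theta$ and $\bar\theta$, there is a cube $I\subset\mathcal X_2$ of side $cb^{1/s}$, containing $x^*$, on which $H(t,\bar\theta(x))$ has constant sign and modulus at least $b/2$. By (A.6), $b^{1+d/s}\le C\delta_1$.

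Thus $|H|\le C\delta_1^{s/(s+d)}$ on $[0,1]\times\mathcal U$. As $H$ is bounded in $C^s$, Proposition A.1(i) gives the bound on its derivatives. □

Differentiating a functional equation to constrain an error density is a familiar device in identifiability proofs (see Zhang and Hyvärinen (2009) and Zhang *et al.* (2016)). Here we need a conclusion that has no exceptional cases within A1 and that survives small errors.

PROPOSITION A.3. *We have $r'(t)=\omega(t)\Pi(p(t))+O(\delta^\kappa)$ on $[0,1]$. Here $\Pi$ is a polynomial of degree at most two, $\omega$ is continuous with $c\le\omega\le C$, and $p$ is bounded in $C^1$ with $|p'|\ge c$.*

PROOF OF PROPOSITION A.3. Apply Proposition A.2 at any $x_0$. Put

$$\zeta=1/S',\qquad\gamma=-\zeta B',\qquad\xi=1/v',\qquad\lambda=\xi A_0',$$

so that $\zeta r'=\gamma-\zeta'$. The operator $\zeta\partial_t+\xi\partial_u$ annihilates $\tilde\ell(S(t)-v(u))$. Therefore

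$$V(t,u):=\zeta H_t+\xi H_u=\{\zeta(t)-\xi(u)\}\phi(t-u)+\gamma(t)-\lambda(u)$$

has $C^5$ norm $O(\delta_2)$.

From now on $\xi$, $\lambda$ and their derivatives are evaluated at $\bar u$. Let $z(t)=\zeta(t)-\xi$ and $p(t)=\phi(t-\bar u)$, and introduce the affine functions $P(p)=\xi'p+\lambda'$ and $P_2(p)=\xi''p+\lambda''$. At $u=\bar u$, the three functions

$$V=zp+\gamma-\lambda,\qquad V_u=-zp'-P(p),\qquad V_{uu}=zp''+2\xi'p'-P_2(p)\tag{A.7}$$

are $O(\delta_2)$ in $C^3[0,1]$. Eliminating $z$ between the last two gives

$$P(p)p''+P_2(p)p'-2\xi'(p')^2=O(\delta_2)\quad\text{in }C^3[0,1].\tag{A.8}$$

Let $c_*>0$ be a small constant, fixed in the first of the following cases.

*Case 1: $|p'(t^*)|<c_*$ for some $t^*$.* By A1, $k=p''(t^*)$ satisfies $|k|\ge1/(2L)$. With $\varphi=p-p(t^*)$, the left side of (A.8) equals

$$P(p(t^*))\,\varphi''+P_2(p(t^*))\,\varphi'+\xi'\{\varphi\varphi''-2(\varphi')^2\}+\xi''\varphi\varphi'.$$

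If $\varphi'(t^*)$ were zero, the four functions in this combination would have leading Taylor terms

$$k,\qquad k(t-t^*),\qquad-\tfrac32k^2(t-t^*)^2,\qquad\tfrac12k^2(t-t^*)^3.$$

Their Wronskian at $t^*$ is a polynomial in the bounded numbers $\varphi'(t^*),\dots,\varphi^{(5)}(t^*)$, so it equals $-9k^6+O(c_*)$. Fix $c_*$ small enough to keep it away from zero. Then (A.8) shows that all four coefficients are $O(\delta_2)$.

By (A.7), $zp'$ and $zp''$ are $O(\delta_2)$ in $C^1$. Since $(p')^2+(p'')^2\ge c$, so is $z$. The first equation of (A.7) now gives $\zeta r'=\lambda+O(\delta_2)$. This is the assertion with a constant polynomial, for which the function $p$ in the statement may be taken to be $t$.

*Case 2: $|p'|\ge c_*$ on $[0,1]$.* Write $p'=g(p)$ on the range of $p$, an interval of length between $c$ and $C$. Then $g$ is bounded in $C^3$, $|g|\ge c_*$, and $p''=gg'$. Dividing (A.8) by $p'$ and using $p$ as the variable, we find that $Pg'+P_2-2P'g$ is $O(\delta_2)$ in $C^2$. Two differentiations give

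$$\|Pg'''\|\le C\delta_2.\tag{A.9}$$

By (A.7), $z=-P/g+O(\delta_2)$ in $C^1$. Hence $\zeta'=-\xi'+Pg'/g+O(\delta_2)$ and $\gamma=\lambda+pP/g+O(\delta_2)$. With $b=\lambda+\xi'$, this yields

$$\zeta r'=b+\frac{(p-g')P}{g}+O(\delta_2).\tag{A.10}$$

If $|b|>2\|(p-g')P/g\|$, take $\Pi=b$ and absorb the remaining positive factor into $\omega$.

Otherwise $|b|\le C\|P\|$. Let $g_2$ be the quadratic Taylor polynomial of $g$ at an end point. We claim that

$$\|P\|\,\|g-g_2\|_{C^1}\le C\|P\|\int|g'''|\le C\delta_2\log(1/\delta_2).\tag{A.11}$$

This is clear if $P=0$. If not, (A.9) and $\|P\|\le C$ give

$$\|P\|\,|g'''|\le C\min\{1,\delta_2\|P\|/|P|\}$$

away from the possible zero of $P$. As $P$ is affine, the set where $|P|\le\epsilon\|P\|$ has length at most $C\epsilon$ for every $\epsilon>0$. Integration proves (A.11).

It follows from (A.10), (A.11) and $|b|\le C\|P\|$ that

$$\zeta g\,r'=bg_2+(p-g_2')P+O(\delta^\kappa).$$

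The main term is a polynomial of degree at most two in $p$. Take $\Pi$ to be this polynomial multiplied by the sign of $g$, and $\omega=1/(\zeta|g|)$. □

PROPOSITION A.4. *If also $D^{(2)}\le\delta$, then $\|r'\|\le C\delta^\kappa$ and $|e^{r-R}F-e^{r(0)}F|_*\le C\delta^\kappa$.*

PROOF OF PROPOSITION A.4. We have $ae^qdx=e^{q-A}dQ^X$, and $e^{q-A}$ is bounded in $C^d$ for fixed $t$. By (A.3) and Proposition A.1(iii),

$$\int_I(e^{-R}-1)\,ae^q\,dx=O(\delta_1)\tag{A.12}$$

for every $t$ and every rectangle $I$. Together with (A.2) and $D^{(2)}\le\delta$, this gives $\boldsymbol E[(Y^j-\mu_j)e^{r(T(Y))}]=O(\delta_1)$ for $j=1,2,3$.

Let $\Psi$ be the primitive of $e^r\omega\Pi(p)$ with $\boldsymbol E[\Psi(T(Y))]=0$. By Proposition A.3, $e^r-\Psi$ is within $C\delta^\kappa$ of a constant. Hence

$$\boldsymbol E[Y^j\Psi(T(Y))]=O(\delta^\kappa),\qquad j=0,1,2,3.\tag{A.13}$$

Suppose that $b=\|\Pi(p)\|>0$. By Rolle's theorem, $\Psi$ has at most three zeros. Let $\varpi$ be the monic polynomial, of degree at most three, whose roots are the sign changes of $\Psi\circ T$ in $J$. Its coefficients are bounded, and $\varpi\cdot(\Psi\circ T)$ does not change sign.

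Since $\Pi$ has degree at most two and $c\le|p'|\le C$, we have $|\Pi(p)|\ge b/2$ on an interval of length $c$. Thus $\|\Psi\|\ge cb$. As $\|\Psi'\|\le Cb$, we have $|\Psi\circ T|\ge cb$ on an interval of length $c$. The integral of $|\varpi|$ over this interval is at least $c$, and the density of $Y$ is bounded below. By (A.13),

$$cb\le\big|\boldsymbol E[\varpi(Y)\Psi(T(Y))]\big|\le C\delta^\kappa.$$

This proves the first assertion. The second follows from it and (A.12). □

PROOF OF THEOREM 2.1. The family $\{e^{-q_\vartheta}:\vartheta\in\Theta\}$ is bounded away from zero and infinity. Its $\epsilon$-entropy in supremum norm is at most $C/\epsilon$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Since $f^w$ is bounded, its products with indicators of rectangles have $L_2$ bracketing entropy at most $C/\epsilon$. The bracketing maximal inequality (their Theorem 2.14.2) gives

$$\boldsymbol E^w[\Delta_N]\le CN^{-1/2},\qquad\Delta_N=\sup_{\vartheta\in\Theta}|\mathbb Q_\vartheta-Q_\vartheta|_*.$$

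The inner integrals in (2.1) are bounded in $C^d$. By Proposition A.1(iii), $D_N$ therefore differs from $D^{(1)}+D^{(2)}$ by at most $C\Delta_N$ on $\Theta$. The latter sum vanishes at the true triple. At $\hat\vartheta$ it is consequently at most

$$\delta=C(\Delta_N+1/N).\tag{A.14}$$

Suppose that $\delta\le\delta_0$. By (A.2) and Propositions A.4 and A.1(iii), the measure defining $\hat F$ is within $C\delta^\kappa$ of $e^{r(0)}F$ before normalization. By (A.1),

$$Q^Y(dy)/\hat T'(y)=c_Qw(y)e^{-r(T(y))}dy,$$

so the same propositions apply to $\hat\nu_w$. Both errors are thus at most $C\delta^\kappa$. This bound is trivial when $\delta>\delta_0$. Jensen's inequality completes the proof. □

PROOF OF THEOREM 2.2. The two densities satisfy $\tilde f=\varrho(y)f$ almost everywhere. The continuous function $q-\tilde q$ is therefore the sum of a function of $x$ and a function of $y$.

Restrict both populations to a compact interval $J$. After affine normalization of the links, both triples satisfy A1 for some $L_0,L$. Apply the preceding construction with $w=1$. Then $D^{(1)}=0$, $R=0$, and $\varrho$ is almost everywhere a constant multiple of $e^{r\circ T}$. We use this smooth version of $\varrho$.

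Proposition A.3 with $\delta=0$ shows that on $J$ either $\varrho'=0$ or $\varrho'$ has at most two zeros. As $J$ is arbitrary, the same holds on the whole interval of responses. If $\varrho$ is not constant, $\varrho-1$ has at most three zeros. Some polynomial $\varpi$ of degree at most three then satisfies $\boldsymbol E[(\varrho(Y)-1)\varpi(Y)]>0$, contradicting the equality of moments. Hence $\varrho$ is constant, and so equals one. □

### A.3 *The distribution of the error process*

We condition on the first $N$ observations and take $\delta$ from (A.14). Thus $\delta=O_P(N^{-1/2})$ uniformly.

PROPOSITION A.5. *If $\delta$ is below a small enough constant, then for all $x$ and $y$,*

$$\Big|\int\hat Z(x,\cdot)\,dP_{\theta(x)}-m(x)\Big|\le C\delta^\kappa,$$

$$|\hat Z(x,y)-Z_{\theta(x)}(y)|+|\hat\sigma(x)-\sigma(x)|\le C\delta^{\kappa/2}.$$

PROOF OF PROPOSITION A.5. Apply Proposition A.2 to $\hat\vartheta$ at $x_0=x$. The bounds on $H$ and $H_u$ give

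$$\hat q=\ell(t-\bar u)-B(t)-A_0(\bar u)+O(\delta_2),$$

$$v'(\bar u)\,\hat\ell'(S(t)-\hat\theta(x))=\phi(t-\bar u)+A_0'(\bar u)+O(\delta_2).$$

By the first relation and Proposition A.4, the law proportional to $e^{\hat q}d\hat T$ has density $1+O(\delta^\kappa)$ with respect to $F_{\bar u}$. By (A.1), the law proportional to $e^{\hat q}dQ^Y$ has density $1+O(\delta_2)$ with respect to $P_{\bar u}$. Replacing $Q^Y$ by $\hat{\mathbb Q}^Y$ changes the integrals in (3.1) by $O(\delta)$, by Proposition A.1(iii).

The expressions (3.1) are invariant under invertible affine changes of $\psi_u$. Also $\mathbf{Var}_{P_u}\psi_u\ge c$, because $\psi_u$ is Lipschitz with oscillation at least $c$ and $P_u$ has density bounded below. The second relation therefore gives

$$\hat Z(x,y)=Z_{\bar u}(y)+O(\delta^\kappa),\qquad\hat\sigma(x)=\sigma_{\bar u}+O(\delta^\kappa).$$

Both $Z_u(y)$ and $\sigma_u$ are Lipschitz in $u$, and $|\bar u-\theta(x)|^2\le C\delta^\kappa$. This proves the second assertion.

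For the first, consider $u\mapsto\boldsymbol E_{P_u}Z_{\bar u}-M(u)$. It vanishes at $\bar u$, and so does its derivative, since $\mathbf{Cov}_{P_{\bar u}}(Z_{\bar u},\psi_{\bar u})=M'(\bar u)$. Its second derivative is bounded. Its value at $\theta(x)$ is therefore $O(|\bar u-\theta(x)|^2)=O(\delta^\kappa)$. □

PROOF OF THEOREM 3.1. The sampled covariate density is bounded above and below. The expected local Gram matrices, scaled by $nh^d$, thus have eigenvalues in $[c,C]$ throughout the cube, including its boundary. By A5, $nh^d$ is at least a positive power of $n$. Bernstein's inequality on a grid of mesh $n^{-3}$ shows that, with probability tending to one uniformly, the same holds for the empirical matrices and every kernel window contains at most $Cnh^d$ points.

On this event the weights reproduce polynomials of degree less than $\beta$, at most $Cnh^d$ of them are nonzero at each $x$, and

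$$|W_i(x)|\le\frac C{nh^d},\qquad|W_i(x)-W_i(x')|\le\frac{C|x-x'|}{nh^{d+1}}.\tag{A.15}$$

Since $\sum_iW_i(x)=1$, it follows that $c\le nh^d|W(x)|^2\le C$.

Let $e_i$ be variables that, given the covariates and the first $N$ observations, are independent, centered and bounded by $b$. Hoeffding's inequality on the same grid, together with (A.15), gives

$$\Big\|\sum_iW_ie_i\Big\|=O_P\Big(b\sqrt{\log n/(nh^d)}\Big).\tag{A.16}$$

Apply this to the centered differences $\hat Z(X_i,Y_i)-Z_{\theta(X_i)}(Y_i)$. Proposition A.5 yields

$$\|\hat m_h-m_h^\circ\|=O_P\Big(N^{-\kappa/2}+N^{-\kappa/4}\sqrt{\log n/(nh^d)}\Big).$$

By A4, $\kappa/2>\beta/(2\beta+d)$, and by A5, $\sqrt{nh^d}\le n^{\beta/(2\beta+d)}\sqrt{\log n}$. With the bound on $\hat\sigma$ in Proposition A.5, this proves the first assertion.

As $m=M\circ\theta$ is bounded in $C^\beta$, we have $\sum_iW_i(x)m(X_i)=m(x)+O(h^\beta)$. One more application of (A.16) proves the second assertion. □

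We use the following special case of Proposition 2.1 and Lemma A.1 of Chernozhukov *et al.* (2017). Let $e$ be a vector of at most $n$ independent, centered variables with unit variance, bounded by $C$. Let $G$ be a standard normal vector of the same length. Let $b_1,\dots,b_p$, $p\ge3$, be unit vectors whose entries are at most $b$ in modulus. Then

$$\sup_z\Big|\boldsymbol P\{\max_j|b_j^\top e|\le z\}-\boldsymbol P\{\max_j|b_j^\top G|\le z\}\Big|\le C\{b^2\log^7(pn)\}^{1/6},\tag{A.17}$$

$$\sup_z\boldsymbol P\{z\le\max_j|b_j^\top G|\le z+\epsilon\}\le C\epsilon\sqrt{\log p}.\tag{A.18}$$

PROOF OF THEOREM 3.2. By A4, $\sigma$ is bounded below. Given the covariates, the variables

$$e_i=\{Z_{\theta(X_i)}(Y_i)-m(X_i)\}/\sigma(X_i)$$

are thus independent, centered and bounded, with unit variance.

Since $\sigma$ is Lipschitz, the weights $W_i(x)\{\sigma(X_i)-\sigma(x)\}/h$ also satisfy (A.15), and hence (A.16). Combining this with Theorem 3.1 and the bias bound gives

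$$\sup_x\frac{|\hat m_h(x)-m(x)|}{\hat\sigma(x)|W(x)|}=\sup_x\frac{|\sum_iW_i(x)e_i|}{|W(x)|}+O_P\Big((n^{-c}+h)\sqrt{\log n}+\sqrt{nh^{2\beta+d}}\Big).$$

The remainder is $o_P(1/\sqrt{\log n})$ uniformly.

By (A.15), the unit vector $W(x)/|W(x)|$ has entries $O((nh^d)^{-1/2})$ and is Lipschitz in Euclidean norm with constant $C/h$. Restricting $x$ to the grid of mesh $n^{-3}$ changes the supremum on the right, and its Gaussian analogue, by $O_P(1/n)$.

Conditionally on the covariates, (A.17) shows that the two maxima over the grid are within $C\{\log^7n/(nh^d)\}^{1/6}\to0$ in Kolmogorov distance. By (A.18), perturbations of order $o(1/\sqrt{\log n})$ change the relevant probabilities by $o(1)$. Evaluation at $c_\alpha$ proves (1.3), and all the bounds used are uniform.

Finally, cover $[0,1]^d$ by $O(h^{-d})$ cubes of side $h$. On each, Dudley's entropy bound shows that the Gaussian supremum has expectation at most $C$. By Gaussian concentration, it exceeds $C+z$ with probability at most $e^{-z^2/2}$. A union bound gives the estimate for $c_\alpha$. □

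### A.4 *Optimality results*

PROOF OF THEOREM 4.1. In (4.1), put $\tau_b=\log\{(y_1+b)/(y_0+b)\}$ and

$$T(y)=\frac1{\tau_b}\log\frac{y+b}{y_0+b},\qquad\theta(x)=-\frac{\log\{(y_0+b)(\lambda-x_1)\}}{\tau_b},\qquad\ell(z)=k\tau_bz-e^{\tau_bz}.$$

Then

$$T'e^q=\tau_b^{-1}(y+b)^{k-1}(\lambda-x_1)^ke^{-(y+b)(\lambda-x_1)},$$

so $f$ has the form (1.2). All these functions are smooth and $\ell''<0$. Hence A1, A2 and A4 hold, with common constants, on a small closed ball around $(0,2,2)$. Throughout the ball, $f^w\propto y^2e^{(x_1-2)y}$.

The regression function is the logarithmic derivative of

$$x_1\mapsto\int_Je^{x_1y}(y+b)^{k-1}e^{-\lambda y}dy.$$

By uniqueness of Laplace transforms, it determines $(k-1)/(y+b)-\lambda$ on $J$. As $k\ne1$, it determines $(b,k,\lambda)$. By compactness, the regression functions at antipodal points of the boundary sphere are at distance at least some $c>0$.

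The two functionals map this sphere continuously into $\mathbb R^2$. By the Borsuk–Ulam theorem, they agree at some antipodal pair. A band has the same distribution under both members of the pair, so it contains both curves with probability at least $1-2\alpha$. □

PROOF OF THEOREM 4.2. Take $T$ affine, $\ell(z)=-z^2/2$, $w(y)=y$ and $a$ constant. Let $\theta_0$ be smooth and nonconstant, but constant on some cube. Put $h=(\log n/n)^{1/(2\beta+d)}$ and

$$\theta_j(x)=\theta_0(x)+bh^\beta K_0((x-x_j)/h),\qquad j=1,\dots,p.$$

Here $K_0$ is a fixed smooth bump, $b>0$ is small, and the $p\ge ch^{-d}$ perturbations have disjoint supports in that cube.

By translation invariance, the normalizing constants and the law of $Y$ do not depend on $j$. Two of the sampled densities differ by $O(bh^\beta)$ on a set of volume $O(h^d)$ and agree elsewhere. The Kullback–Leibler divergence between the corresponding samples is therefore at most $Cb^2nh^{2\beta+d}=Cb^2\log n$. For small $b$ and large $n$, this is at most $\frac14\log p$.

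Since $M'\ge c$, the regression functions are separated by $cbh^\beta$. Fano's inequality (Tsybakov (2009), Section 2.7.1) completes the proof. □

PROOF OF COROLLARY 4.1. Let $u=\theta(x)$ and $\bar\psi=\psi_u-\boldsymbol E_{P_u}\psi_u$. By the Cauchy–Schwarz inequality,

$$\{\boldsymbol E_{F_u}[(Y-m(x))\bar\psi]\}^2\le\boldsymbol E_{F_u}[(Y-m(x))^2/w]\;\boldsymbol E_{F_u}[w\bar\psi^2]=\tau^2(x)\,\mathbf{Var}_{P_u}\psi_u.$$

Hence $\sigma(x)\le\tau(x)$. Since $N/n\to0$, the law of large numbers for local linear weights gives $nh|W(x)|^2\to\int K^2/f^w_X(x)$ in probability. The last assertion now follows from Theorems 3.1 and 3.2. □
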